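# Adversarial synchronization control at the critical coupling: Beyond the cube-root response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the synchronization that small periodic phase kicks can produce in the infinite, all-to-all Kuramoto model with Lorentzian frequencies, exactly at the critical coupling. There, Takemoto's theory of gradient-sign kicks of size $\epsilon$ predicts an order parameter $R$ of order $\epsilon^{1/3}$. We allow arbitrary kicks of size at most $\epsilon$, which may depend on the natural frequencies. We prove three results as $\epsilon\to0$ at a fixed kick interval, each up to logarithmic factors. The exponent $1/3$ is optimal among attacks whose mean field settles into a steady kick cycle. A nonstationary attack does polynomially better, with a time-averaged order parameter of at least $\epsilon^{3/10}$. No attack exceeds $\epsilon^{1/4}$, and this bound is attained by the fourth-power mean of $R$. The optimal exponent for the plain time average therefore lies between $1/4$ and $3/10$. We do not determine it.

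> A population of oscillators is most sensitive to small interventions at the onset of synchronization, where a weak steady push produces a response proportional to its cube root. We show that this law limits every kick strategy that reaches a steady state, but that it is not a limit of the system itself. A controller that knows the natural frequencies can store a pattern in the oscillators that are not synchronized. A weak wave of slowly rising frequency then converts this pattern into a constant synchronizing force, which is asymptotically much stronger than the kicks. We also prove a ceiling that no strategy can pass.

## I. INTRODUCTION

In the Kuramoto model, synchronization appears when the coupling $K$ passes a critical value $K_c$ [1]. Near this value the population relaxes slowly and responds strongly to weak external fields [2, 3]. The critical point is thus the natural place to ask how much a weak controller can achieve.

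Nagahama, Miyazato, and Takemoto [4] proposed kicking each phase by $\epsilon$, at intervals $\tau$, in the direction that increases the order parameter $R$. Takemoto [5] analyzed this rule by assuming that the phases return to the Ott–Antonsen (OA) form [6] between kicks, and traced its large effect to slow relaxation near $K_c$. At $K_c$, with unit Lorentzian half-width, his map changes a small $R$ by approximately $2\epsilon/\pi-\tau R^3$ per cycle. Its fixed point is $R\approx(2\epsilon/\pi\tau)^{1/3}$. That analysis concerns one rule and leaves open what other kicks of the same size can do. In a related problem, the minimum-time synchronization of identical oscillators, O'Keeffe [7] found numerically that the gradient rule can be improved by 10–14%.

Here we show that at $K_c$, in the infinite all-to-all Lorentzian model, the exponent itself can be improved. We first bound the effect of arbitrary kicks without a closure assumption. Up to logarithms, the bound is $\epsilon^{1/4}$ in general and $\epsilon^{1/3}$ for attacks that reach a steady cycle. We then construct an attack, using knowledge of the frequencies, that reaches $\epsilon^{3/10}$ up to a logarithm.

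Several ingredients are known. The construction exploits the memory behind the subcritical echoes of Ott, Platig, Antonsen, and Girvan [8]. It also uses the Möbius structure of the dynamics [9], the Landau–Zener solution [10], and Dietert's energy identity [11]. The upper bounds adapt the Thouless relation between growth rates and rotation numbers [12].

## II. MODEL

We choose the unit of time so that the frequency density is $g(\omega)=1/[\pi(1+\omega^2)]$, and set $K=K_c=2$. In the thermodynamic limit, a population is described by the frequency $\omega$ and phase $\theta(t)$ of a randomly chosen oscillator. Between kicks,

$$\dot\theta=\omega+2\,\mathrm{Im}(Ze^{-i\theta}),\qquad Z=Re^{i\psi}=\mathbb E\,e^{i\theta}.\tag{1}$$

The initial law of $(\omega,\theta)$ is arbitrary, subject to $\omega$ having density $g$.

An *attack* applies at each time $n\tau$, $n\ge1$, the update

$$\theta\leftarrow\theta+\kappa_n,\qquad|\kappa_n|\le\epsilon.\tag{2}$$

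The kick may depend on the oscillator's frequency and history, on the state of the population, and on independent random numbers. The rule of Refs. [4, 5] is $\kappa_n=\epsilon\,\mathrm{sign}[\sin(\psi-\theta)]$.

We call an attack *stationary* if, for some real $\gamma$,
$$Z(t+\tau)-e^{i\gamma}Z(t)\to0\qquad(t\to\infty).$$
This includes the steady cycles described by the fixed points of Ref. [5].

We write $\langle R^p\rangle$ for the long-time average of $R^p$. Upper bounds refer to the upper limit of the averages, and lower bounds to the lower limit. Throughout, $\tau$ is fixed, $\epsilon$ is sufficiently small, and $\ell=\log(1/\epsilon)$. The positive constants $c$ and $C$ in the theorems depend only on $\tau$.

## III. OTT–ANTONSEN RESPONSE AND KICK DESIGN

Replace $Z$ in the equation of motion by a prescribed, bounded, piecewise continuous field $H(t)$. Then $z=e^{i\theta}$ obeys

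$$\dot z=i\omega z+H-\bar Hz^2.\tag{3}$$

For $\mathrm{Im}\,\omega\ge0$, the flow consists of Möbius maps of the unit disc into itself and is analytic in $\omega$. Two solutions satisfy

$$\frac{d}{dt}(z_1-z_2)=[i\omega-\bar H(z_1+z_2)](z_1-z_2).\tag{4}$$

Let $w(t;\omega)$ be the solution that starts from $0$. For real $\omega$, it is the mean of $z$ over uniformly distributed initial phases. Since $g$ is the Poisson kernel of the upper half-plane,

$$W(t):=\int g(\omega)w(t;\omega)\,d\omega=w(t;i),\qquad \dot W=-W+H-\bar HW^2.\tag{5}$$

This is the OA response to $H$. We use it as a reference and do not assume that a kicked population follows it.

An *$\eta$-solution* is a population with continuous, piecewise differentiable phases that satisfies Eq. (1), with its own order parameter, up to an error of at most $\eta$ in $\dot\theta$.

**Lemma 1.** *If $\eta\le4\epsilon/(e^{4\tau}-1)$, every $\eta$-solution is followed by an attack with the same initial state. The phases agree just after each kick and never differ by more than $\epsilon$.*

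*Proof.* Suppose the two populations agree at the start of a cycle. Their largest phase difference $d$ satisfies $d(t)\le\int_0^t(4d+\eta)\,dt'$. Hence $d\le\eta(e^{4\tau}-1)/4\le\epsilon$ during the cycle, and the next kick can remove the difference. ∎

**Lemma 2.** *For small $\eta$, any two laws of $(\omega,\theta)$ with frequency density $g$ are joined by an $\eta$-solution of duration at most $C\eta^{-1}\log(1/\eta)$.*

The proof is in Appendix A. Two $\eta$-solutions can be concatenated when the final law of the first is the initial law of the second: each oscillator draws its next path conditionally on its current state. An attack can therefore prepare any state in time $O(\ell/\epsilon)$, as often as needed.

## IV. ANALYTICAL RESULTS: LIMITS OF AMPLIFICATION

### A. Effect of a sequence of kicks

The next estimate bounds how far kicks can raise the alignment of a population with its field above the OA value. It is proved in Appendix B.

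**Lemma 3.** *Let $T=\tau\lceil1/\epsilon\rceil$ and $|H|\le1$. Let $Z$ be the order parameter of a population driven by Eq. (3) on $[0,T]$, with any initial state and any kicks obeying Eq. (2). Then*

$$\mathrm{Re}\int_0^T\bar H(Z-W)\,dt\le C\log T.\tag{6}$$

*If $H(t+\tau)=e^{i\gamma}H(t)$ and $h$ is the mean of $|H|$ over a cycle, the right side can be replaced by $Ch\log^2(T/h)$.*

We compare this gain with the loss at the critical point. Equation (5) gives
$$-\frac{d}{dt}\log(1-|W|^2)=2\,\mathrm{Re}(\bar HW)-\frac{2|W|^2}{1-|W|^2}.$$
Since $W(0)=0$, it follows that $\mathrm{Re}\int_0^T\bar HW\ge\int_0^T(|W|^2+|W|^4)$. For $|H|\le1$ we obtain

$$\mathrm{Re}\int_0^T\bar H(H-W)\ge\int_0^T\left(|H-W|^2+|W|^4\right)\ge\frac1{32}\int_0^T|H|^4.\tag{7}$$

### B. Arbitrary attacks

**Theorem 1.** *In the model of Sec. II, every attack satisfies*
$$\langle R^4\rangle\le C\epsilon\ell,\qquad\text{and hence}\qquad\langle R\rangle\le C(\epsilon\ell)^{1/4}.$$
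*From every initial state, some attack achieves $\langle R^4\rangle\ge c\epsilon/\ell$.*

*Proof.* Apply Eqs. (6) and (7) with $H=Z$ on consecutive windows of length $T$, restarting $W$ from zero in each. This gives the upper bounds.

For the lower bound, use Lemma 2 to bring all phases to zero. Without intervention, $|\theta|\le(|\omega|+2)t$ afterwards, so $R\ge1/2$ for a time of order one. Repeat this every $O(\ell/\epsilon)$ time units and apply Lemma 1. ∎

### C. Stationary attacks

**Theorem 2.** *In the model of Sec. II, every stationary attack satisfies*
$$\langle R\rangle\le C(\epsilon\ell^2)^{1/3}.$$
*From every initial state, some stationary attack achieves $\langle R\rangle\ge c\epsilon^{1/3}$.*

*Proof.* Consider the window of length $T$ starting at $n\tau$. Let $H$ equal $Z$ on its first cycle, and extend it by $H(t+\tau)=e^{i\gamma}H(t)$. Then $H-Z\to0$ uniformly on the window as $n\to\infty$. By Grönwall's inequality, the population driven by $H$, with the same initial phases and kicks, has order parameter $H+o(1)$.

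Let $h_n$ be the mean of $R$ over that first cycle. Lemma 3, Eq. (7), and Jensen's inequality give
$$Th_n^4\le Ch_n\log^2(T/h_n)+o(1).$$
Hence $\limsup h_n\le C(T^{-1}\log^2T)^{1/3}$.

For the lower bound, take a constant field $H>0$. Let $w_*(\omega)$ be the fixed point of Eq. (3) that lies in the disc for $\mathrm{Im}\,\omega>0$, extended continuously to real $\omega$. The Poisson distribution on the circle with mean $w_*(\omega)$ is invariant; it is a point mass when $|w_*|=1$. The resulting population has $R=w_*(i)$, so $H=R/(1-R^2)$. It is an $\eta$-solution with $\eta=2R^3/(1-R^2)$.

Take $R=c\epsilon^{1/3}$, reach this law by Lemma 2, and follow it by Lemma 1. Every later cycle starts from the same law, so the attack is stationary. ∎

In particular, Theorem 2 bounds the gradient-sign rule whenever that rule settles into a steady cycle.

## V. ANALYTICAL RESULTS: A SWEPT-FREQUENCY ATTACK

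Our main result is that stationary attacks are polynomially far from optimal.

**Theorem 3.** *In the model of Sec. II, from every initial state, some attack achieves*
$$\langle R\rangle\ge c\,(\epsilon/\ell)^{3/10}.$$

It follows from the existence of a long-lived approximate solution.

**Proposition 4.** *For every small $\delta>0$, there is a $C\delta^{10}$-solution of duration $c\delta^{-10}$ on which $R=\delta^3+O(\delta^5)$.*

*Proof of Theorem 3.* Take $\delta^{10}=\epsilon/\ell$. Alternate the solution of Proposition 4 with the preparation of its initial law by Lemma 2. The first stage lasts $c\ell/\epsilon$ and the second at most $C\ell/\epsilon$. Lemma 1 then gives an attack with $R\ge\delta^3/2$ for a fixed positive fraction of the time. ∎

The rest of this section proves Proposition 4.

### A. Mechanism and scales

We prescribe a field and design a population that reproduces it. The field is essentially a constant $h$ plus a wave of amplitude $A$, whose frequency $\Omega\approx B$ rises at rate $\alpha$.

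The following balance motivates the scales and is not used in the proof.

- Oscillators near frequency $\Omega/2$, prepared with a second Fourier harmonic, mix with the wave. They add to $Z$ a constant of order up to $\sqrt\alpha A/B$, which must offset the cubic loss $h^3$.
- Oscillators near $\Omega$, prepared with a first harmonic, add up to $\alpha/A$ at the frequency of the wave. This must cover the cost $AB+h^4/A$ of maintaining the wave.
- A sweep should last as long as its preparation, so $\alpha\approx\epsilon B$.

Together these conditions allow $h^{10}\approx\epsilon^3$. Accordingly, we set

$$B=\delta^2,\quad h=\delta^3,\quad A=\delta^5,\quad\alpha=L\delta^{12},\quad T=\frac{B}{40\alpha}.\tag{8}$$

Here $L$ is a large absolute constant, fixed before $\delta\to0$. Constants in $O(\cdot)$ may depend on $L$.

Oscillators with $\omega>2h$ will be labeled by $\nu$, with
$$\nu=\sqrt{\omega^2-4h^2},\qquad k(\nu)=\frac{2h}{\omega+\nu}.$$
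For $\nu$ of order $B$, we have $k=h/\nu+O(\delta^3)=O(\delta)$.

For $|t|\le T$, let $\Omega=B+\alpha t$ and $\varphi=Bt+\alpha t^2/2$. We prescribe

$$H=h+ae^{i\varphi}+a_2e^{2i\varphi},\qquad a=A[1-k(\Omega)^2],\qquad a_2=-\frac{hA^2}{\Omega^2}.\tag{9}$$

Start $w$ from zero at time $-T$. The function
$$h-h^3+\frac{ae^{i\varphi}}{1+i\Omega}+a_2e^{2i\varphi}$$
satisfies the equation for $W$ with error $O(\delta^{11})$. By Eq. (4), differences decay at a rate of at least $1/2$. Thus, for $0\le t\le T$,

$$H-W=h^3+\frac{i\Omega a}{1+i\Omega}e^{i\varphi}+O(\delta^{10}).\tag{10}$$

This is the part of the order parameter that the prepared oscillators must supply.

### B. Preparation of the population

We use five disjoint frequency bands, the real parts of the complex discs
$$\mathcal D_j=\{|\nu-jB|\le jB/10\},\qquad j\in\{\tfrac12,1,2,3,4\}.$$
In them, Eq. (3) reduces to the model equations

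$$\dot\zeta=i\nu\zeta+Ae^{i\varphi}-Ae^{-i\varphi}\zeta^2\qquad(j=1),\tag{11}$$

$$\dot\zeta=i\Big(\nu+\frac{2A^2}{\Omega-\nu}\Big)\zeta\qquad(j\ne1).\tag{12}$$

**Lemma 5.** *For $|t|\le T$ and $\nu\in\mathcal D_j$, there is a Möbius map $M(\zeta)=\sum_mM_m\zeta^m$ that is analytic in $\nu$ and preserves the unit circle for real $\nu$. It maps solutions of the model equation with $|\zeta|\le1$ to functions that satisfy Eq. (3) with error $O(\delta^{10})$. On $|\zeta|\le2$,*

$$M(\zeta)=\frac{\zeta+ik}{1-ik\zeta}-\mathbf 1_{j\ne1}\,\frac{iA\,(e^{i\varphi}+e^{-i\varphi}\zeta^2)}{\Omega-\nu}+O(\delta^4).\tag{13}$$

The proof is in Appendix C. For $m\ge1$, the first term of Eq. (13) has Taylor coefficients $(1-k^2)(ik)^{m-1}$.

Equation (11) cannot be linearized, because $A^2/\alpha\to\infty$. Appendix D solves it exactly, with the following outcome.

**Lemma 6.** *There are functions $y,p,q$ of $x=\nu-\Omega(t)$ with these properties.*

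*(i) The function $y$ is analytic and satisfies $|y|<1$ on $\mathrm{Im}\,x\ge0$, and $e^{i\varphi}y$ solves Eq. (11) there. For real $\nu$ and constant $|\xi|\le1$,*

$$\zeta=e^{i\varphi}\Big(y+\frac{p\xi}{1+q\xi}\Big)\tag{14}$$

*also solves it, and $\xi\mapsto\zeta$ is an automorphism of the disc.*

*(ii) Let $e_m=my^{m-1}p$ for $m\ge1$, and $e_0=0$. The distributional Fourier transforms $u_m(s)=\int e_m(x)e^{isx}dx$ are smooth. For $m\ge1$,*

$$|u_m|\le\sqrt{2\pi\alpha},\qquad u_m'=\frac{i\alpha s}{m}u_m-Au_{m-1}+Au_{m+1},\tag{15}$$

*and*

$$|u_1(0)|=\frac\alpha A\sqrt{1-e^{-2\pi A^2/\alpha}}.\tag{16}$$

Equation (12) has the solutions

$$\zeta=\xi e^{i\Theta},\qquad\Theta=j\varphi-\frac{(\nu-j\Omega)^2}{2j\alpha}+\Xi,\qquad\Xi=\frac{2A^2}\alpha\log\frac{\Omega-\nu}{\nu/j-\nu}.\tag{17}$$

Fix a smooth function $0\le\chi_0\le1$ that equals $1$ within $1/30$ of the point $1$ and vanishes beyond distance $1/20$. Put $\chi(\nu)=\sum_j\chi_0(\nu/jB)$, with $\chi=0$ for oscillators outside the bands.

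At each frequency, a fraction $1-\chi$ of the oscillators starts with uniform phases at time $-T$ and follows Eq. (3) exactly. The remaining fraction follows $z=M(\zeta)$, with $\zeta$ given by Eq. (14) or (17). The constant $\xi$ is drawn from the unit circle with density, relative to the uniform law,

$$1+2\,\mathrm{Re}\big(\overline{\sigma(\nu)}\,\xi^{m_j}\big),\qquad m_{1/2}=2,\qquad m_j=1\ \ (j\ge1).\tag{18}$$

This is a probability density whenever $|\sigma|\le1/2$. The amplitudes $\sigma$ are chosen below.

Under Eq. (18), $\mathbb E\,\xi^{m_j}=\sigma$ and all other positive moments vanish. Let $G=g\,d\omega/d\nu$, which equals $1/\pi+o(1)$ on the bands. Let $\tilde w$ be the value of $M(\zeta)$ at $\xi=0$. Averaging over $\xi$ gives

$$Z=W+\int\chi G\,(\tilde w-w)\,d\nu+\sum_jS_j,\tag{19}$$

where, with each integral taken over the corresponding band,
$$S_1=\sum_{m\ge1}e^{im\varphi}\int\chi G\sigma M_m\,e_m(\nu-\Omega)\,d\nu,\qquad S_j=\int\chi G\sigma M_{m_j}e^{im_j\Theta}\,d\nu\quad(j\ne1).$$

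**Lemma 7.** *For $0\le t\le T$, the integral $\int\chi G(\tilde w-w)\,d\nu$ is $O(\delta^{10})$.*

This is proved in Appendix E. It remains to make $\sum_jS_j$ agree with Eq. (10).

### C. Contribution of each band

Say that a function $f(\nu)$ *has order* $\delta^r$ if $f^{(n)}=O(\delta^rB^{-n})$ on the support of $\chi$ for each fixed $n\ge0$. By Cauchy's estimates, the remainder in Eq. (13) contributes to $M_m$ a function of order $2^{-m}\delta^4$.

Let $f$ have order $\delta^r$ and be supported in the part of $\operatorname{supp}\chi$ that lies in band $j$. Write $f(j\Omega+x)=\int\hat f(s)e^{isx}ds$. Then $\int|s|^n|\hat f|\,ds=O(\delta^rB^{-n})$.

For $j=1$, Eq. (15) gives $u_m(0)=O(\delta^6)$, $u_m'(0)=O(\delta^{11})$, and
$$|u_m''(s)|\le[\alpha+(\alpha|s|+2A)^2]\sqrt{2\pi\alpha}.$$
Expanding $u_m$ about zero in $\int\hat fu_m\,ds$ yields, uniformly in $m$,

$$\int f(\nu)e_m(\nu-\Omega)\,d\nu=u_m(0)f(\Omega)-iu_m'(0)f'(\Omega)+O(\delta^{r+12}).\tag{20}$$

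For $j\ne1$, we claim that

$$\int fe^{im_j\Theta}d\nu=c_jf(j\Omega)e^{ijm_j\varphi}+O(\delta^{r+9}),\qquad c_j=e^{-i\pi/4}\sqrt{2\pi j\alpha/m_j}.\tag{21}$$

To see this, put $f_1=fe^{im_j\Xi}$. The function $\Xi$ has order $\delta^{-2}$ and vanishes at $\nu=j\Omega$. Thus $f_1(j\Omega)=f(j\Omega)$ and $f_1^{(n)}=O(\delta^{r-4n})$. Fresnel's formula expresses the integral as
$$c_je^{ijm_j\varphi}\int\hat f_1(s)\,e^{ij\alpha s^2/(2m_j)}\,ds.$$
Replacing the last exponential by $1$ produces an error of at most
$$C\alpha^{3/2}\int s^2|\hat f_1|\,ds\le C\alpha^{3/2}\|f_1''\|_2^{1/2}\|f_1'''\|_2^{1/2}=O(\delta^{18}\delta^{r-9}),$$
as claimed.

In both formulas, $\chi=1$ near the evaluation point $j\Omega$.

### D. Self-consistency

We now choose $\sigma$ band by band.

**The band $j=1/2$ supplies the constant term.** Define $\sigma$ by $c_{1/2}G\sigma=i\nu h^3/A$. It has order $1$, and $|\sigma|\le C_0/\sqrt L$ with $C_0$ independent of $L$. By Eq. (13),
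$$M_2=ik(1-k^2)-\frac{iAe^{-i\varphi}}{\Omega-\nu}+O(\delta^4),$$
which has order $\delta$. Equation (21) with $r=1$ gives

$$S_{1/2}=h^3-P_0(\Omega)e^{i\varphi}+O(\delta^{10}),\qquad P_0(\Omega)=\frac{h^3}{A}\big[\nu k(1-k^2)\big]_{\nu=\Omega/2}.\tag{22}$$

**The band $j=1$ sustains the wave.** The required amplitude is
$$P(\Omega)=P_0(\Omega)+\frac{i\Omega a(\Omega)}{1+i\Omega}.$$
As a function on this band, $P$ has order $\delta^7$ and $|P|\le2\delta^7$. Define $F$ and $\sigma$ by
$$(1-k^2)G\sigma=F=\frac{P}{u_1(0)}+\frac{iu_1'(0)}{u_1(0)^2}P'.$$
Equation (16) gives $|u_1(0)|\ge L\delta^7/2$, so $u_1'(0)/u_1(0)=O(\delta^4)$. Hence $F$ has order $1$ and $|F|\le4/L+o(1)$. Moreover,
$$u_1(0)F-iu_1'(0)F'=P+\Big(\frac{u_1'(0)}{u_1(0)}\Big)^2P''=P+O(\delta^{11}).$$

Apply Eq. (20) to each term of $S_1$. The remainder in Eq. (13), the terms with $m\ge5$, and the derivative terms with $m\ge2$ together contribute $O(\delta^{10})$. Therefore

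$$S_1=P(\Omega)e^{i\varphi}+\sum_{m=2}^4P_m(\Omega)e^{im\varphi}+O(\delta^{10}),\qquad P_m=u_m(0)(ik)^{m-1}F.\tag{23}$$

**The bands $j=2,3,4$ cancel the overtones.** Define $\sigma$ by
$$c_j(1-k^2)G\sigma=-P_j(\nu/j).$$
It has order $\delta^{j-1}$. Since $M_1=1-k^2+O(\delta^4)$, Eq. (21) gives

$$S_j=-P_j(\Omega)e^{ij\varphi}+O(\delta^{10}).\tag{24}$$

For $L$ large and $\delta$ small, all five amplitudes satisfy $|\sigma|\le1/2$. Adding Eqs. (22)–(24) and using Eq. (10), Eq. (19), and Lemma 7, we find
$$Z=H+O(\delta^{10})\qquad(0\le t\le T).$$
Every oscillator satisfies Eq. (3) with error $O(\delta^{10})$, so the population is a $C\delta^{10}$-solution. Its order parameter is $h+O(\delta^5)$, and its duration is $\delta^{-10}/(40L)$. This proves Proposition 4. ∎

## VI. CONCLUSION

For the infinite all-to-all Lorentzian model at $K_c$, the best time-averaged synchronization produced by kicks of size $\epsilon$ satisfies
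$$c\,(\epsilon/\ell)^{3/10}\le\sup_{\text{attacks}}\langle R\rangle\le C(\epsilon\ell)^{1/4}.$$
Stationary attacks have the optimal exponent $1/3$. The amplification predicted in Ref. [5] is thus the best possible in a steady cycle, up to logarithms, and is exceeded by a power of $\epsilon$ once the mean field may vary.

The exact exponent remains open. The bound $1/4$ is sharp for the fourth-power mean, but our example for that mean consists of rare bursts and does not settle the plain average.

The improvement is asymptotic. Its factor is $\epsilon^{-1/30}$ up to logarithms, and we claim no advantage at the kick sizes simulated in Ref. [5]. Our attack also needs the natural frequencies, which the gradient rule does not. Finite populations over infinite times, other frequency distributions, and networks are not treated here.

## Appendix A: Preparation of an Arbitrary State

We prove Lemma 2. It suffices to steer any law to the one in which $\theta$ is uniform and independent of $\omega$, for either sign $\pm$ of the coupling term in Eq. (1). Indeed, the substitution $\theta(t)\mapsto-\theta(-t)$ reverses both time and this sign, and so supplies the path from the uniform law to the target. We construct a $C\eta$-solution; rescaling $\eta$ removes the constant.

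Let $n=\lceil\log(1/\eta)\rceil$. Let $\rho(v)$ be the probability density proportional to
$$\left[\frac{\sin(\pi v/\eta)}{\pi v/\eta}\right]^{2n}.$$
It is entire, of exponential type $t_1=2\pi n/\eta$. Its mass outside $[-\eta,\eta]$ is $O(\sqrt n\,\pi^{-2n})=O(\eta)$. Give each oscillator an independent frequency shift $v$, drawn from $\rho$ conditioned on $|v|\le\eta$.

Fix any field and any initial phase. By Eq. (4), the difference $z(t;x)-w(t;x)$ is $O_t(e^{-t\,\mathrm{Im}\,x})$ in the upper half-plane. Closing the contour gives, for $t\ge t_1$,
$$\int\rho(v)\,[z(t;\omega+v)-w(t;\omega+v)]\,dv=0.$$
The bracket has modulus at most $2$ on the real axis. Also, $w(t;i+v)=W+O(\eta)$ by Cauchy's estimate. Therefore, whatever field is applied,

$$Z=W+O(\eta)\qquad(t\ge t_1).\tag{A1}$$

Until $t_1$, let the shifted population evolve self-consistently, with $H=\pm Z$. Afterwards prescribe $H=\pm W-\eta W/|W|$ until $W=0$. By Eq. (A1), this is a $C\eta$-solution. The modulus $r=|W|$ satisfies
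$$\dot r=-r+(\pm r-\eta)(1-r^2)\le-r^3-\eta(1-r^2)\le-\eta/2,$$
so this stage lasts at most $2/\eta$.

Finally set $H=0$, which keeps $W=0$. For a time $\pi/\eta$, add a second independent frequency shift, uniform on $[-\eta,\eta]$. This multiplies $Z$ by a factor of modulus at most one, so $Z=O(\eta)$ persists. At the end, the phases are exactly uniform and independent of $\omega$. ∎

## Appendix B: Bound on the Effect of Kicks

We prove Lemma 3. Fix an initial phase and a list of kicks. For $\mathrm{Im}\,x\ge0$, let $z(t;x)$ solve Eq. (3) with frequency $x$, this initial phase, and these kicks. Define
$$\Gamma(x)=2\int_0^T\bar H\,[z(t;x)-w(t;x)]\,dt.$$
Each oscillator has its own function $\Gamma$, and we must bound $\mathbb E\,\mathrm{Re}\,\Gamma(\omega)$.

Since $\Gamma$ is bounded and analytic in the upper half-plane, the residue theorem gives

$$\mathrm{Re}\,\Gamma(\omega)=\mathrm{Re}\,\Gamma(\omega+3i)+\frac1\pi\int_0^\infty\frac{9J(r)}{r(r^2+9)}\,dr,\tag{B1}$$

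where $J(r)=\mathrm{Im}[\Gamma(\omega+r)-\Gamma(\omega-r)]$. At $x=\omega+3i$, Eq. (4) contracts differences at a rate of at least one, and each kick adds at most $\epsilon$. Hence

$$|\Gamma(\omega+3i)|\le C\int_0^T|H|\,(e^{-t}+\epsilon)\,dt.\tag{B2}$$

This is $O(1)$ in general and $O(h)$ in the periodic case.

For real $x$, put $V(x)=xT-2\,\mathrm{Im}\int_0^T\bar Hz\,dt$. Define $V_0$ in the same way from $w$, so that $\mathrm{Im}\,\Gamma=V_0-V$. The quantity $V$ is the total phase advance minus the sum of the kicks. The quantity $V_0$ is the advance without kicks, averaged over the initial phase. Both are nondecreasing in $x$.

The function $2\int_0^T\bar Hw\,dt$ is analytic and bounded by $2T$ in the upper half-plane. Poisson's formula and Cauchy's estimate therefore give, for all real $s$ and $r>0$,

$$\int g(x-s)[V_0(x+r)-V_0(x-r)]\,dx\le6rT.\tag{B3}$$

Since $V$ is nondecreasing, $J(r)\le V_0(\omega+r)-V_0(\omega-r)$. Thus $\mathbb EJ(r)\le6rT$.

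For a second bound, let $Q(x)$ be the supremum of $|\mathrm{Im}\,\Gamma(x)|$ over initial phases and kicks. If $\int g(x-s)Q(x)\,dx\le\bar Q$ for all $s$, then $\mathbb EJ(r)\le2\bar Q$. Using the smaller of the two bounds at each $r$, the expected integral in Eq. (B1) is at most

$$C\bar Q\log(2+T/\bar Q).\tag{B4}$$

**General fields.** Raising the frequency by $v$ advances the phase over one cycle by at least $v(1-e^{-2\tau})/2$. Take $v=2\epsilon/(1-e^{-2\tau})$. By induction over cycles, the kicked phase lies between the unkicked phases with frequencies $x\pm v$ and the same initial value.

Unkicked advances from different initial phases differ by at most $2\pi$, and $\sum|\kappa_n|\le2$. Consequently,

$$Q(x)\le V_0(x+v)-V_0(x-v)+2\pi+2.\tag{B5}$$

Since $vT=O(1)$, Eq. (B3) allows $\bar Q=C$. This proves Eq. (6).

**Periodic fields.** We may assume that $h$ is small, since otherwise the general bound suffices. Let $d(x)=|e^{ix\tau}-e^{i\gamma}|$.

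The set $d\le12\tau h$ is a periodic union of intervals of length $O(h)$. Because $|V_0(x)-xT|\le2hT$, the integral of the right side of Eq. (B5) over one such interval is $O(vhT+h)=O(h)$.

Outside this set, the unkicked one-cycle map is $z\mapsto e^{ix\tau}z$ plus a term of modulus at most $2\tau h$. Brouwer's theorem gives a solution with $z_*(t+\tau)=e^{i\gamma}z_*(t)$ and $|z_*(0)|\le2\tau h/d$. It satisfies $|z_*|\le6\tau h/d\le1/2$ at all times. Between kicks,
$$\frac{d}{dt}\log(1-\bar z_*z)=-\bar Hz-H\bar z_*,$$
and the same identity holds with $w$ in place of $z$. The logarithms are $O(h/d)$, and each kick changes the one containing $z$ by $O(\epsilon h/d)$. Integrating and subtracting gives $Q(x)=O(h/d(x))$.

These two estimates allow $\bar Q=Ch\log(2/h)$. Equations (B2) and (B4) then give the bound $Ch\log^2(T/h)$. ∎

## Appendix C: Reduction to the Model Equations

We prove Lemma 5 by three changes of variable. For complex $\nu$, a bar over a coefficient $f$ denotes $\overline{f(\bar\nu)}$, and $|f|^2$ and $\mathrm{Im}\,f$ are continued analytically in the same way. Differentiating an amplitude through $\Omega(t)$ gains a factor $\alpha/B=O(\delta^{10})$.

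First put $z=(\zeta_1+ik)/(1-ik\zeta_1)$ and $Y=H-h$. Since $\omega k=h(1+k^2)$, Eq. (3) becomes
$$\dot\zeta_1=i\nu\zeta_1+\frac{(Y+k^2\bar Y)-2ik(Y+\bar Y)\zeta_1-(\bar Y+k^2Y)\zeta_1^2}{1-k^2}.$$

Next put
$$\zeta_1=e^{-i\mu\sin\varphi}\zeta_2,\qquad\mu=\frac{4ka}{(1-k^2)\Omega}=O(\delta^4).$$
This removes the oscillating linear term, apart from contributions of sizes $\dot\mu$ and $ka_2$, both $O(\delta^{10})$. Expanding the exponential to first order gives
$$\dot\zeta_2=i\nu\zeta_2+E-\bar E\zeta_2^2+O(\delta^{10}),\qquad E=\sum_{n=-1}^2E_ne^{in\varphi},$$
with
$$E_1=\frac a{1-k^2},\quad E_{-1}=k^2E_1,\quad E_0=-\frac{2hA^2}{\nu\Omega},\quad E_2=\frac{hA^2(2\Omega-\nu)}{\nu\Omega^2}.$$
In particular, $E=Ae^{i\varphi}+O(\delta^7)$. The choices in Eq. (9) make $E_1-A$ vanish at $\nu=\Omega$ and $E_2$ vanish at $\nu=2\Omega$.

Finally put
$$\zeta_2=\frac{\zeta+b}{1+\bar b\zeta},\qquad b=\sum_{n=-1}^2\frac{E_n-A\,\mathbf 1_{n=j=1}}{i(n\Omega-\nu)}\,e^{in\varphi}.$$
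The singularities with $n=j$ are removable, and all other denominators are of order $B$. Hence
$$b=\mathbf 1_{j\ne1}\frac{Ae^{i\varphi}}{i(\Omega-\nu)}+O(\delta^5),\qquad X:=i\nu b+E-\dot b=\mathbf 1_{j=1}Ae^{i\varphi}+O(\delta^{13}).$$
Direct substitution gives $\dot\zeta=i\nu_*\zeta+E_*-\bar E_*\zeta^2+O(\delta^{10})$, where
$$\nu_*=\nu+\frac{2\,\mathrm{Im}[\bar b(E+X)]}{1-|b|^2},\qquad E_*=\frac{X-\bar Eb^2}{1-|b|^2}.$$

For $j=1$, we have $b=O(\delta^5)$, which gives Eq. (11) up to $O(\delta^{10})$. For $j\ne1$, we have $b=O(\delta^3)$ and $\bar bE=iA^2/(\Omega-\nu)+O(\delta^{10})$, which gives Eq. (12) up to $O(\delta^{10})$.

Let $M$ be the composition of the three maps. Each is within $O(\delta)$ of the identity, so the errors keep their size when transformed back. Each is analytic in $\nu$ and preserves the circle for real $\nu$. Lastly,
$$M(\zeta)=\frac{\zeta+ik}{1-ik\zeta}+b-\bar b\zeta^2+O(\delta^4),$$
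which is Eq. (13). ∎

## Appendix D: Exact Solution of the Swept Resonance

We prove Lemma 6. Substituting $\zeta=e^{i\varphi}y(x)$ in Eq. (11) gives

$$-\alpha y'=ixy+A(1-y^2).\tag{D1}$$

We use the following facts about parabolic cylinder functions [13]. The entire function $\mathcal H_\lambda(\rho)=e^{\rho^2/4}D_\lambda(\rho)$ satisfies
$$\mathcal H_\lambda''-\rho\mathcal H_\lambda'+\lambda\mathcal H_\lambda=0,\qquad\mathcal H_\lambda'=\lambda\mathcal H_{\lambda-1}.$$
As $|\rho|\to\infty$ in a closed subsector of $|\arg\rho|<3\pi/4$, it equals $\rho^\lambda[1+O(\rho^{-2})]$. On the ray $\arg\rho=3\pi/4$, there is an additional term, a constant multiple of $\rho^{-\lambda-1}e^{\rho^2/2}[1+O(\rho^{-2})]$.

Set $\Lambda=A^2/\alpha$ and define
$$f(x)=e^{\pi\Lambda/4}\,\mathcal H_{-i\Lambda}\!\left(\frac{e^{-i\pi/4}x}{\sqrt\alpha}\right),\qquad y=-\frac\alpha A\frac{f'}f,\qquad p=\frac{e^{-ix^2/(2\alpha)}}{f^2}.$$
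Then $\alpha^2f''+i\alpha xf'-A^2f=0$. This implies Eq. (D1) and $-\alpha p'=(ix-2Ay)p$.

On every horizontal line, $y\to0$ and $|f|\to1$ as $\mathrm{Re}\,x\to+\infty$. For $\mathrm{Im}\,x\ge0$, Eq. (D1) preserves the open unit disc as $\mathrm{Re}\,x$ decreases. Hence $y$ has no poles there and $|y|<1$.

On the real axis, $|p|$ and $1-|y|^2$ satisfy the same linear equation and have the same limit at $+\infty$, so they are equal. Put $q=\bar yp/|p|$. Differentiation gives

$$-\alpha q'=Ap.\tag{D2}$$

These equations show that Eq. (14) solves Eq. (11). Its bracket equals $(y+\xi_1)/(1+\bar y\xi_1)$ with $\xi_1=\xi p/|p|$, which is a disc automorphism. This proves (i).

As $x\to-\infty$, the asymptotic formulas give
$$f=d_1|x|^{-i\Lambda}+o(1),\qquad f'=d_2|x|^{i\Lambda}e^{-ix^2/(2\alpha)}+o(1),$$
with constants $d_1,d_2$ and $|d_1|=e^{\pi\Lambda}$. Thus $q=-(\alpha/A)e^{-ix^2/(2\alpha)}\overline{f'}/f$ converges, and $|q|^2=|y|^2\to1-e^{-2\pi\Lambda}$. In particular, $\sup_{\mathbb R}|y|<1$. Since $q(+\infty)=0$, Eq. (D2) shows that the improper integral of $p$ converges, with

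$$\Big|\int p\,dx\Big|=\frac\alpha A\sqrt{1-e^{-2\pi\Lambda}}.\tag{D3}$$

The functions $e_m$ satisfy

$$-\alpha e_m'=m(ixe_m+Ae_{m-1}-Ae_{m+1}),\qquad\sum_{m\ge1}\frac{|e_m|^2}{m}=1.\tag{D4}$$

We bound their transforms by the energy argument of Ref. [11]. For $\phi\in C_c^\infty$, let
$$U_m(t,s)=\int\phi(\nu)e_m(\nu-\alpha t)e^{is\nu}\,d\nu,\qquad\mathcal E(t)=\sum_{m\ge1}\frac1m\int_0^\infty|U_m|^2\,ds.$$
The series may be differentiated termwise because $\sup|y|<1$. Equation (D4) gives
$$\partial_tU_m=m(\partial_sU_m-i\alpha tU_m+AU_{m-1}-AU_{m+1}).$$
The terms containing $A$ cancel in the sum, leaving $\dot{\mathcal E}=-\sum_m|U_m(t,0)|^2$.

Plancherel's theorem gives $0\le\mathcal E\le2\pi\|\phi\|_2^2$. Therefore $\int|U_m(t,0)|^2dt\le2\pi\|\phi\|_2^2$. Convolution with $e_m$ thus has norm at most $\sqrt{2\pi\alpha}$ on $L^2$, so $u_m$ is a function bounded by $\sqrt{2\pi\alpha}$.

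The Fourier transform of Eq. (D4) is the differential equation in Eq. (15), which makes every $u_m$ smooth. Finally, Gaussian regularization identifies $u_1(0)$ with the integral in Eq. (D3). This proves (ii). ∎

## Appendix E: Comparison with the OA Background

We prove Lemma 7, working in one band at a time. The difference $d(\nu)=\tilde w-w$ is analytic and bounded by $3$ in the upper half of $\mathcal D_j$. By Lemma 5,
$$\dot d=[i\omega-\bar H(\tilde w+w)]\,d+O(\delta^{10}).$$
Let $s=\mathrm{Im}\,\nu$. We have $\mathrm{Im}\,\omega\ge s/2$ and $|H|\le2h$, so the decay rate is at least $s/4$ when $s\ge24h$. Integrating from $-T$ gives, for $0\le t\le T$,

$$|d|\le3e^{-sT/4}+C\delta^{10}/s=O(\delta^{10}/s)\qquad(s\ge24h).\tag{E1}$$

We move the integral off the real axis by a Taylor extension of its weight. For $0\le s\le B/100$, put
$$I(s)=\int\sum_{n=0}^7\frac{(is)^n}{n!}(\chi G)^{(n)}(\nu)\,d(\nu+is)\,d\nu.$$
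Integration by parts gives
$$I'(s)=-i\frac{(is)^7}{7!}\int(\chi G)^{(8)}(\nu)\,d(\nu+is)\,d\nu,$$
and hence $|I'(s)|\le C(s/B)^7\sup_\nu|d(\nu+is)|$.

The integral of this bound over $s\le24h$ is $O(h^8/B^7)=O(\delta^{10})$. By Eq. (E1), its integral over the remaining range is also $O(\delta^{10})$, as is $I(B/100)$. Therefore $I(0)=O(\delta^{10})$, which is the required estimate. ∎
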